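\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The Christoffel function of a diffusion:\\ Onsager--Machlup action and Girsanov likelihood from moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henrion and Lasserre defined a Christoffel function on a Hilbert space of trajectories. It depends on an algebraic degree $d$ and on the number $n$ of retained modes, and its known properties concern the support of the measure. We find its pointwise asymptotics for the law of a diffusion with additive noise and an arbitrary bounded smooth drift. Divided by an explicit binomial coefficient, the Christoffel--Darboux polynomial converges at every trajectory to the exponential of the Onsager--Machlup action, and this holds if and only if $n/d\to0$. In this regime its minimizers approach the most probable paths. Moreover the ratio of two Christoffel functions converges to the Girsanov likelihood ratio, so that classification by Christoffel functions is asymptotically optimal. The main tool is a density recovery theorem in growing dimension, for unbounded weights with no uniform modulus of continuity, proved by localization in phase space.
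\end{abstract}

\section{Motivation}

Consider a data base of trajectories produced by a noisy dynamical system
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dW_t,\qquad X_0=0,\quad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion in $\R^m$ and the drift $b$ is unknown. Let $\mu$ be the law of $X$. Henrion and Lasserre \cite{HL} proposed to score a new trajectory $f$ by the Christoffel--Darboux (CD) polynomial $p^\mu_{d,n}(f)$, which is computed from the moments of order up to $2d$ of the first $n$ coefficients of $X$ in an orthonormal basis. Its reciprocal is the Christoffel function (CF). For compactly supported measures they show that the score grows exponentially with $d$ outside the support, and they compute its mean on the support; see also \cite{H}. But the support of the law of \eqref{sde} is the whole space, so this dichotomy is silent. This raises the question:

\emph{What does the score measure inside the support, and how must the two degrees be related for it to measure anything?}

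In a fixed finite dimension the answer is that the normalized CF converges to the density of the measure with respect to an equilibrium measure. This is the theme of the M\'at\'e--Nevai--Totik theorem \cite{MNT}, of its multivariate versions by Kro\'o and Lubinsky \cite{KL} and recently Huang \cite{Hu}, and of the applications in \cite{LPP}. Mollified kernels \cite{BHV} remove the equilibrium measure from the limit. These results rely on a Lebesgue or surface measure, which has no counterpart on a space of trajectories. To our knowledge no such limit has been identified for the infinite-dimensional CF.

We answer the question for \eqref{sde}. If $n\to\infty$ and $n/d\to0$, then:

-- (i) the normalized score of every trajectory $f$ converges to $\exp I(f)$, where
\begin{equation}\label{OM}
I(f):=\frac12\int_0^1|f'(t)-b(f(t))|^2\,dt+\frac12\int_0^1\operatorname{div}b(f(t))\,dt
\end{equation}
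is the Onsager--Machlup action;

-- (ii) the trajectories with the lowest score approach the most probable paths;

-- (iii) on sample paths, where $I=+\infty$, the ratio of the CFs of two diffusions converges to their likelihood ratio.

For every drift, (i) fails when $n/d\not\to0$. We also give a sufficient sample size, a point left open in \cite{HL}.

The action \eqref{OM} goes back to \cite{OM}. It is classically obtained from probabilities of thin tubes \cite{IW,SZ}, or from suitable time discretizations \cite{DTA}. Here it comes out of the inverse of a moment matrix. Classification by comparison of CFs was proposed in finite dimension in \cite{L}.

\begin{remark}
The classical way to compare the CFs of $\gamma$ and $w\gamma$ is to integrate $w$ and $1/w$ against the squared CD kernel of $\gamma$, see \cite{N}. It works well for bounded continuous $w$. Our $w$ is a Girsanov density. It is unbounded, while the squared kernel has heavy tails. If $b$ is not a gradient, it also involves the L\'evy area, so it is not a continuous function of the trajectory. We replace the kernel with test functions whose cutoff in the degree depends on the direction in phase space (Section \ref{s:gauss}). We then show that the Girsanov exponent grows less than quadratically in most directions (Section \ref{s:diff}).
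\end{remark}

\section{Preliminaries}

The letters $C,c$ denote positive constants which may change from line to line and never depend on $d$ or $n$. We freely use Gaussian concentration and hypercontractivity \cite{B}.

\subsection{Trajectories}

Let $\phi$ be a probability measure on $[0,1]$ with a density bounded below, let $(e_k)_{k\ge1}$ be an orthonormal basis of $L^2(\phi)$, and let $H:=L^2(\phi;\R^m)$. Let $\pi_n$ project each component on the span of $e_1,\dots,e_n$. Let $H^1\subset H$ be the Cameron--Martin space of paths with $h(0)=0$ and $|h|^2:=\int_0^1|h'(t)|^2dt<\infty$. We assume that
\begin{equation}\label{jackson}
h\in H^1,\quad \pi_nh=0\quad\Longrightarrow\quad\int_0^1|h(t)|\,dt\le C\,|h|/n .
\end{equation}
By Jackson's inequality this holds for the Legendre and Chebyshev bases used in \cite{HL}, as well as for the cosine and Haar bases.

Let $E_n$ be the orthogonal complement of $\ker\pi_n$ in $H^1$. It has dimension $\nu:=mn$. For $f\in H$, let $\Pi_nf$ be the element of $E_n$ with $\pi_n\Pi_nf=\pi_nf$. On $H^1$ the maps $\Pi_n$ are orthogonal projections increasing to the identity. By weak compactness, $|\Pi_nf|\to\infty$ if $f\notin H^1$. The vector $\Pi_nW$ is standard Gaussian in $E_n\simeq\R^\nu$.

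We assume that $b$ and its derivatives up to order three are continuous and bounded. For $x\in H^1$ put
\[
J(x):=\int_0^1b(x)\cdot dx,\qquad Z(x):=J(x)-\frac12\int_0^1(|b|^2+\operatorname{div}b)(x(t))\,dt .
\]
Then $I(x)=|x|^2/2-Z(x)$. We set $I:=+\infty$ outside $H^1$. By Girsanov's theorem the density of $\mu$ with respect to the Wiener measure is $e^{Z(W)}$, where $J(W)$ is a Stratonovich integral.

\subsection{Polynomials}

Following \cite{HL}, let $P_{d,n}$ be the space of polynomials of degree at most $d$ in the $\nu$ coordinates of $\pi_nf$, or equivalently of $\Pi_nf$. The CD polynomial and the CF are
\begin{equation}\label{cd}
p^\mu_{d,n}(f):=\max_{p\in P_{d,n}\setminus\{0\}}\frac{p(f)^2}{\int p^2d\mu},\qquad\Lambda^\mu_{d,n}:=1/p^\mu_{d,n}.
\end{equation}
Compact support is not needed, since all moments of $\mu$ are finite and its moment matrices are nonsingular.

\section{Christoffel function of a diffusion}

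Let
\[
c_{d,n}:=\binom{\lfloor d/2\rfloor+mn/2}{\lfloor d/2\rfloor}.
\]

\begin{theorem}\label{main}
Let $n\to\infty$ and $d=d(n)\geq1$. If $n/d\to0$, then:

(i) for every $f\in H$,
\[
\frac{p^\mu_{d,n}(f)}{c_{d,n}}\longrightarrow e^{I(f)}\in(0,+\infty];
\]

(ii) if $f_n$ minimizes $p^\mu_{d,n}$ on $H$, then $(\Pi_nf_n)$ is relatively compact in $H^1$ and all its limit points minimize $I$;

(iii) if $\mu'$ is the law of \eqref{sde} for another such drift, then
\[
\frac{\Lambda^{\mu'}_{d,n}}{\Lambda^{\mu}_{d,n}}\longrightarrow\frac{d\mu'}{d\mu}\quad\text{in $\mu$-probability and in $\mu'$-probability}.
\]

Conversely, if $n/d\not\to0$, then $p^\mu_{d,n}(h)/p^\mu_{d,n}(0)$ does not converge to $e^{I(h)-I(0)}$ for any $h\in H^1$ of large enough norm. So no other normalization restores (i).
\end{theorem}

By (iii), the rule which assigns $f$ to $\mu'$ when $\Lambda^{\mu'}_{d,n}(f)>\tau\Lambda^\mu_{d,n}(f)$ has asymptotically the error probabilities of the Neyman--Pearson test with threshold $\tau$, whenever $\mu(d\mu'/d\mu=\tau)=0$. The theorem is proved in Section \ref{s:proof}.

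\section{Asymptotic properties in growing dimension}\label{s:gauss}

In this section $\gamma$ is the standard Gaussian measure on $\R^\nu$, $G$ has law $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. Let $P_d$ be the space of polynomials of degree at most $d$. Let $K^w_d$ be the CD polynomial of $w\gamma$, and write $K_d$ when $w=1$. A larger weight has a smaller CD polynomial.

\subsection{The Gaussian kernel}

Let $\partial$ be the gradient, $\partial^*=x-\partial$ its componentwise adjoint, and $\cN=\partial^*\cdot\partial$. The eigenspace $\cN=j$, called level $j$, is spanned by the Hermite polynomials of degree $j$. Fix $h\in\R^\nu$ and let $\zeta_j$ be the element of level $j$ representing evaluation at $h$ on that level. The formal series $\zeta=\sum_j\zeta_j$ satisfies $x\zeta=h\zeta$, that is,
\begin{equation}\label{three}
\partial\zeta_{j+1}+\partial^*\zeta_{j-1}=h\zeta_j .
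\end{equation}
The CD kernel at $h$ is $k:=\sum_{j\le d}\zeta_j$, and $\|k\|^2=K_d(h)$. Mehler's formula reads
\begin{equation}\label{mehler}
\sum_j\|\zeta_j\|^2t^j=(1-t^2)^{-\nu/2}\exp\frac{t|h|^2}{1+t}.
\end{equation}
In particular $K_d(0)=\binom{\lfloor d/2\rfloor+\nu/2}{\lfloor d/2\rfloor}$.

If $u^-\in P_d\setminus\{0\}$ and $u^+-k$ is orthogonal to $P_d$, then
\begin{equation}\label{sandwich}
\frac{\langle u^-,k\rangle^2}{\int w\,(u^-)^2d\gamma}\le K^w_d(h)\le\int\frac{(u^+)^2}{w}\,d\gamma .
\end{equation}
The left inequality is \eqref{cd}. The right one is the Cauchy--Schwarz inequality applied to $p(h)=\langle p,u^+\rangle$. The classical choice is $u^\pm=k$.

\begin{lemma}\label{growth}
If $|h|^2\le2d$ then $K_{d+1}(h)\le\left(1+\frac{2\nu}{d+1}\right)K_d(h)$.
\end{lemma}

\begin{proof}
By \eqref{three}, $(x-h)k=\partial^*\zeta_d-\partial\zeta_{d+1}$. Pair both sides with $\partial^*k$. The left side gives $\nu\|k\|^2+\langle(x-h)\cdot\partial k,k\rangle=\nu\|k\|^2$, by the reproducing property. By \eqref{three} again, the right side gives
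\[
(d+\nu)\|\zeta_d\|^2+\|\partial\zeta_{d+1}\|^2-\langle\partial\zeta_{d+1},h\zeta_d\rangle\ge\tfrac12\|\partial\zeta_{d+1}\|^2=\tfrac{d+1}2\|\zeta_{d+1}\|^2 .
\]
\end{proof}

Smoothing the cutoff in the degree localizes the kernel. This principle is well known \cite{T,IPX}, but we need constants which do not depend on the dimension. Let $\Delta g(j):=g(j)-g(j+1)$.

\begin{lemma}\label{moments}
Let $r\ge1$ be an integer. Let $g$ vanish beyond $d'$ and satisfy $|\Delta^jg|\le(2\eta)^j$ for $0\le j\le r$. Then
\[
\big\|\,|x-h|^r\,g(\cN)\zeta\,\big\|\le C^r\big(\eta\sqrt{d'+\nu+r}+\sqrt r\big)^r\,K_{d'+r}(h)^{1/2}
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
The commutation relations between $\partial$ and $\partial^*$ give the identity of formal power series in $\xi\in\R^\nu$ and $t$
\[
e^{\xi\cdot x}\,t^{\cN}e^{-\xi\cdot x}=e^{(1-t)|\xi|^2}e^{(1-t)\xi\cdot\partial^*}\,t^{\cN}e^{-(1-t)\xi\cdot\partial}.
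\]
Apply it to $\zeta$, keep the terms of degree $r$ in $\xi$, and replace each power $t^j$ with $g(j)$. We obtain
\[
\frac{(\xi\cdot(x-h))^r}{r!}\,g(\cN)\zeta=\sum_{i+j+2l=r}\frac{(-1)^j|\xi|^{2l}}{i!\,j!\,l!}\,(\xi\cdot\partial^*)^i(\Delta^{r-l}g)(\cN)(\xi\cdot\partial)^j\zeta .
\]
Equip polynomials in $\xi$ with the Fischer norm, for which the monomials $\xi^a/\sqrt{a!}$ are orthonormal, and tensor it with $L^2(\gamma)$. The left side then has norm $\|\,|x-h|^rg(\cN)\zeta\|/\sqrt{r!}$.

Put $\Lambda:=d'+\nu+r$. Only the levels of $\zeta$ up to $d'+r$ contribute to the right side. Since $\|\partial\psi\|^2=\langle\cN\psi,\psi\rangle$ and $\|\partial^*\psi\|^2=\langle(\cN+\nu)\psi,\psi\rangle$, the factor $(\xi\cdot\partial^*)^i(\Delta^{r-l}g)(\cN)(\xi\cdot\partial)^j\zeta$ has norm at most
\[
\sqrt{(i+j)!}\;\Lambda^{(i+j)/2}(2\eta)^{r-l}K_{d'+r}(h)^{1/2}.
\]
The adjoint of multiplication by $|\xi|^2$ is the Laplacian. Decomposing into spherical harmonics shows that on forms of degree $s\le r-2$ this multiplication has squared norm at most $(s+2)(s+\nu)\le r\Lambda$. Hence
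\[
\frac{\|\,|x-h|^rg(\cN)\zeta\|}{K_{d'+r}(h)^{1/2}}\le\sum_{i+j+2l=r}\binom{i+j}{i}\Big(\frac{r!}{(i+j)!\,l!\,l!}\Big)^{1/2}(2\eta\sqrt\Lambda)^{r-l}r^{l/2}.
\]
The combinatorial factor is at most $2^r3^{r/2}$, and there are at most $(r+1)^2$ terms.
\end{proof}

\subsection{Subquadratic weights}

From now on $\nu\to\infty$, and all objects may depend on $\nu$. A \emph{gauge} is a positively homogeneous function $D:\R^\nu\to[0,\infty)$ which is $C$-Lipschitz and satisfies $\E D(G)\le C$. It need not be convex. Put $\bar D(x):=\E D(x+G)$. A continuous weight $w>0$ is \emph{subquadratic} if
\[
|\log w|\le C(1+\bar D)^q
\]
for some gauge $D$ and some $q\in(1,2)$, with $C$ and $q$ independent of $\nu$.

For a subspace $\cL\subset\R^\nu$ let $F(\cL):=\sqrt\nu\,\max\{D(y):y\in\cL,\ |y|=1\}$. Note that $F\le C\sqrt\nu$. The next lemma is of Dvoretzky type, compare \cite{S}.

\begin{lemma}\label{planes}
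Let $G_1,G_2,G_3$ be independent copies of $G$ and let $\cL$ be their span. Then $\max_{|\theta|=1}D(\sum_j\theta_jG_j)$ and $F(\cL)$ exceed $t$ with probability at most $Ce^{-ct^2}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with columns $G_j$, and let $\varphi(\theta):=D(\Gamma\theta)$ on the sphere $S^2$. The derivative of $\varphi$ along a unit vector $e\perp\theta$ is $\nabla D(\Gamma\theta)\cdot\Gamma e$, and $\Gamma e$ is independent of $\Gamma\theta$. So $\varphi(\theta)$ and $|\nabla\varphi(\theta)|$ have $L^r$ norms at most $C\sqrt r$. Morrey's inequality $\max\varphi\le C\|\varphi\|_{W^{1,r}(S^2)}$, for $r\ge3$, gives the first claim.

The least singular value of $\Gamma$ is independent of $\cL$, and for large $\nu$ it exceeds $\sqrt\nu/2$ with probability at least $1/2$. On that event $F(\cL)\le2\max\varphi$.
\end{proof}

For $h\in\R^\nu$ and $i\geq1$, let $p_i(h)$ be the probability that $i-1\le F(\cL)<i$, where $\cL$ is spanned by $h$ and a uniform random plane in $h^\perp$. Let
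\[
\Omega_M:=\{h:\ |h|\le2\sqrt\nu,\quad p_i(h)\le Me^{-ci^2}\text{ for all }i\}.
\]
By Lemma \ref{planes} and Markov's inequality we can fix $c>0$ so that $0\in\Omega_M$ for large $M$, and $\gamma(\Omega_M)\ge1-C/M-o(1)$.

\begin{proposition}\label{test}
Let $\nu/d\to0$ and fix $q\in(1,2)$, $A>0$ and $M$. For $h\in\Omega_M$ there are real functions $u^\pm$ with $u^-\in P_d$ and $u^+-k\perp P_d$, such that, uniformly in $h$,
\[
\|u^\pm-k\|=o(\|k\|),\qquad\int e^{A\bar D^q}(u^\pm)^2d\gamma=O(\|k\|^2).
\]
Moreover $|x-h|/\sqrt\nu\to0$ in probability under $k^2\gamma/\|k\|^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: cutoffs in the degree.} Let $\varrho:=\sqrt{d/\nu}\to\infty$. Fix $\theta>1$ and $\beta$ with $q\theta<\beta<2$. For $1\le i\le C\sqrt\nu$ put $\ell_i:=(i\varrho)^\beta$, so that $\ell_i=o(d)$. Let $U$ be a sum over $j\ge1$ of independent variables, uniform on $\{0,\dots,\lceil\ell_ij^{-\theta}\rceil-1\}$. Then $0\le U\le C\ell_i$. Define
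\[
g^\pm(j):=\PP(j\le d\pm U),\qquad\Psi_i^\pm:=g^\pm(\cN)\zeta .
\]
Then $\Psi_i^-\in P_d$ and $\Psi_i^+-k\perp P_d$. Since $\ell_i/\varrho^2=i^\beta\varrho^{\beta-2}$, Lemma \ref{growth} gives
\begin{equation}\label{close}
\|\Psi_i^\pm-k\|^2\le C\varrho^{\beta-2}e^{Ci^\beta}\|k\|^2 .
\end{equation}
Letting each difference act on a different uniform law, we see that $g^\pm$ satisfies the hypothesis of Lemma \ref{moments} with
\[
\eta=\min(1,r^\theta/\ell_i)\le r^{1/q}\ell_i^{-1/(q\theta)} .
\]
Thus $i\varrho\,\eta\le r^{1/q}\varrho^{1-\beta/(q\theta)}$. With $V:=i|x-h|/\sqrt\nu$, Lemmas \ref{growth} and \ref{moments} give
\[
\int V^{2r}(\Psi_i^\pm)^2d\gamma\le\big(o(1)\,r^{1/q}+C\sqrt r\big)^{2r}e^{Ci^\beta}\|k\|^2,
\]
uniformly in $i$ and $r$. Expand the exponential and bound the moment of order $qr$ by that of order $2r$. For each fixed $A'$ and all large $\nu$ we get
\begin{equation}\label{expm}
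\int e^{A'V^q}(\Psi_i^\pm)^2d\gamma\le Ce^{Ci^\beta}\|k\|^2 .
\end{equation}
For $i=r=1$, Lemma \ref{moments} gives $\|\,|x-h|\Psi_1^-\|\le C(\sqrt d/\ell_1+1)\|k\|=o(\sqrt\nu)\|k\|$. Together with \eqref{close}, this proves the last assertion of the proposition.

\emph{Step 2: cutoffs in the direction.} The Bargmann transform \cite{F}
\[
B\psi(z):=\int\psi(x)\,e^{z\cdot x-z\cdot z/2}d\gamma(x)
\]
is an isometry from $L^2(\gamma)$ into $L^2(\lambda)$, where $d\lambda=\pi^{-\nu}e^{-|z|^2}dz$ on $\mathbb C^\nu$. It commutes with real orthogonal maps, and it sends level $j$ to the holomorphic forms of degree $j$. Plancherel's theorem in the variable $\operatorname{Im}z$ gives, for measurable $\vartheta\ge0$,
\begin{equation}\label{marg}
\int\vartheta(2\operatorname{Re}z)\,|B\psi|^2d\lambda=\int\E\vartheta(x+G)\,|\psi(x)|^2d\gamma(x).
\end{equation}
Take $\vartheta=e^{-2AD^q}$. By Gaussian concentration,
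\[
e^{A\bar D(x)^q}\,\E\vartheta(x+G)\le\E\,e^{2A|D(x+G)-\bar D(x)|^q}\le C .
\]
So $B$ is bounded from $L^2(e^{-A\bar D^q}\gamma)$ to $L^2(\vartheta(2\operatorname{Re}z)\lambda)$. By duality,
\begin{equation}\label{dual}
\int e^{A\bar D^q}|B^*\Phi|^2d\gamma\le C\int e^{2AD(2\operatorname{Re}z)^q}|\Phi|^2d\lambda .
\end{equation}

Let $\chi_i(z)$ be the indicator of the condition
\[
i-1\le F(\operatorname{span}(h,\operatorname{Re}z,\operatorname{Im}z))<i,
\]
and consider the Toeplitz operators $T_i:=B^*\chi_iB$. They sum to the identity, and only indices $i\le C\sqrt\nu$ occur. The function $\chi_i$ is invariant under complex conjugation and under multiplication by complex numbers of modulus one. Therefore $T_i$ is real and \emph{preserves every level}.

For almost every $z$, the average of $\chi_i(Oz)$ over the orthogonal maps $O$ fixing $h$ equals $p_i(h)$. Hence
\begin{equation}\label{avg}
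\int\chi_i\Phi\,d\lambda=p_i(h)\int\Phi\,d\lambda
\end{equation}
for every $\Phi\ge0$ invariant under these maps.

\emph{Step 3: assembly.} Put $u^\pm:=\sum_iT_i\Psi_i^\pm$. Since the $T_i$ preserve levels, $u^-\in P_d$ and $u^+-k=\sum_iT_i(\Psi_i^+-k)\perp P_d$. The functions $k$ and $\Psi_i^\pm$ are invariant under the orthogonal maps fixing $h$. By \eqref{avg} and \eqref{close},
\[
\|u^\pm-k\|\le\sum_ip_i(h)^{1/2}\|\Psi_i^\pm-k\|=o(\|k\|).
\]
Where $\chi_i(z)=1$, the point $y=2\operatorname{Re}z$ satisfies $D(y)\le i|y|/\sqrt\nu$. So \eqref{dual}, \eqref{avg} and \eqref{marg} give
\[
\int e^{A\bar D^q}(T_i\Psi_i^\pm)^2d\gamma\le Cp_i(h)\int\E\,e^{2A(i|x+G|/\sqrt\nu)^q}\,(\Psi_i^\pm)^2d\gamma .
\]
Now $i|x+G|/\sqrt\nu\le V+3i+C(|G|-\sqrt\nu)_+$. By \eqref{expm}, the right side is at most $CMe^{-ci^2+Ci^\beta}\|k\|^2$. The square roots of these bounds are summable in $i$, and the triangle inequality concludes.
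\end{proof}

\begin{theorem}\label{density}
Let $\nu\to\infty$ and $\nu/d\to0$, and let $w$ be subquadratic. Let $h$ be either $0$ or a standard Gaussian vector independent of $G$. Assume that for every sequence $\varepsilon\to0$,
\begin{equation}\label{cont}
\sup_{|t|+|t'|\le\varepsilon}\big|\log w((1+t)h+t'G)-\log w(h)\big|\to0\quad\text{in probability}.
\end{equation}
Then $w(h)K^w_d(h)/K_d(h)\to1$ in probability.
\end{theorem}

\begin{proof}
Given $h$, let $X$ have law $k^2\gamma/\|k\|^2$. This law is invariant under the orthogonal maps fixing $h$. So the direction of the component of $X$ in $h^\perp$ can be realized as that of $G$. This writes $X=(1+t)h+t'G$ with random $t,t'$, where $t=0$ if $h=0$. Since $|X-h|=o(\sqrt\nu)$ in probability, $t$ and $t'$ tend to $0$ in probability. By \eqref{cont}, the function $v:=w/w(h)$ satisfies $v(X)\to1$ in probability.

The variables $\log w(h)$ are tight, because $\E\bar D(h)\le C$. Restrict to $h\in\Omega_M$, and take $u^\pm$ from Proposition \ref{test} with $A$ so large that $w^2+w^{-2}\le Ce^{A\bar D^q}$. Fix $\delta>0$ and let $\mathcal B:=\{|\log v|>\delta\}$. In probability, $\int_{\mathcal B}k^2d\gamma=o(\|k\|^2)$, hence $\int_{\mathcal B}(u^\pm)^2d\gamma=o(\|k\|^2)$. By the Cauchy--Schwarz inequality and the weighted bound, $\int_{\mathcal B}(v+v^{-1})(u^\pm)^2d\gamma=o(\|k\|^2)$. As $\delta$ is arbitrary, the three quantities
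\[
\int v\,(u^-)^2d\gamma,\qquad\int v^{-1}(u^+)^2d\gamma,\qquad\langle u^-,k\rangle
\]
are all $(1+o(1))\|k\|^2$ in probability. Apply \eqref{sandwich} and let $M\to\infty$.
\end{proof}

\begin{lemma}\label{global}
Let $w$ be subquadratic and let $\nu$ be large.

(i) If $\nu/d\to0$, then $K^w_d(x)\ge c|x|K_d(0)$ for all $x$.

(ii) If $d\le C\nu$, then $K^w_d(0)\ge cK_d(0)$, and $K^w_d(x)\le Ce^{(1/2-c)|x|^2}K_d(0)$ for all $x$.
\end{lemma}

\begin{proof}
Choose coordinates $(y_1,y')\in\R\times\R^{\nu-1}$ in which $x=(R,0)$, $R\ge0$. The restriction $D'$ of $D$ to $\R^{\nu-1}$ is a gauge, and $\bar D(y)\le C(1+|y_1|)+\bar D'(y')$. So there is a subquadratic weight $w'=\exp(C\bar D'^{\,q})$ on $\R^{\nu-1}$ such that, for every $\varepsilon>0$,
\begin{equation}\label{slice}
|\log w(y)|\le C_\varepsilon+\varepsilon y_1^2+\log w'(y').
\end{equation}
Let $H_j$ be the orthonormal Hermite polynomials in one variable, and let $Q_j:=\sum_{i\le j}H_i^2$.

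(i) Put $u:=\sqrt{j+1}\,H_jH_{j+1}$. The recurrence relation and the Christoffel--Darboux formula give
\[
Q_j'=RQ_j-u,\qquad Q_j=(j+1)(H_j^2+H_{j+1}^2)-Ru .
\]
For $R\le\sqrt{j+1}$ it follows that $|u|\le Q_j/\sqrt{j+1}$. Integrating, $Q_j(R)\ge Q_j(0)e^{R^2/2-1}\ge cR\sqrt j$. For larger $R$ we have $Q_j(R)\ge1+R^2\ge R\sqrt j$.

Take $j=\lfloor d/\nu\rfloor$ and $\varepsilon=1/4$. Using in \eqref{cd} products of polynomials of degree $j$ in $y_1$ and $d-j$ in $y'$, we get
\[
K^w_d(x)\ge c\,Q_j(R/\sqrt2)\,K^{w'}_{d-j}(0).
\]
By Proposition \ref{test} and \eqref{sandwich}, the last factor is at least a constant times its Gaussian value $\binom{e+(\nu-1)/2}{e}$, where $e=\lfloor(d-j)/2\rfloor$. This binomial coefficient is at least $cK_d(0)/\sqrt j$.

(ii) Let $k$ be the kernel at $0$, and let $X$, independent of $G$, have law $k^2\gamma/\|k\|^2$. Writing the multiplication by the variable as $\partial+\partial^*$ shows that $|X+G|$ has $L^{2r}$ norm at most $C\sqrt{\nu+r}$. This is at most a constant times the $L^{2r}$ norm of $|G|$. The direction of $X+G$ is uniform and independent of its length, and $D$ is homogeneous. So the $L^{2r}$ norm of $D(X+G)$ is at most a constant times that of $D(G)$, hence at most $C\sqrt r$. By Jensen's inequality the same holds for $\bar D(X)$. Thus \eqref{sandwich} with $u^\pm=k$ gives $cK_d(0)\le K^w_d(0)\le CK_d(0)$.

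Apply this to $1/w'$, in all degrees $d-j$. The formula for $K_d(0)$ and the condition $d\le C\nu$ yield
\[
K^{1/w'}_{d-j}(0)\le CK_{d-j}(0)\le C\tau^jK_d(0)
\]
for a constant $\tau<1$. By \eqref{slice}, $w$ is bounded below by a multiple of the product weight $e^{-\varepsilon y_1^2}/w'(y')$. Therefore
\[
K^w_d(x)\le C_\varepsilon\sum_{j\le d}H_j(\sqrt{1+2\varepsilon}\,R)^2\,K^{1/w'}_{d-j}(0)\le C_\varepsilon K_d(0)\exp\frac{(1+2\varepsilon)\tau R^2}{1+\tau},
\]
by \eqref{mehler}. Choose $\varepsilon$ so small that $(1+2\varepsilon)\tau/(1+\tau)<1/2$.
\end{proof}

\section{The weight of a diffusion}\label{s:diff}

We now verify the hypotheses of Theorem \ref{density} for the Girsanov density. Fix
\[
\kappa:=\frac1{100},\qquad\alpha:=\frac1{2+\kappa},\qquad q:=\frac{2+\kappa}{1+\kappa}\in(2-\kappa,2).
\]

\subsection{Line integrals}

For $x,y\in H^1$ write $x_{u,v}:=x(v)-x(u)$, let $\|x\|_\alpha$ be the $\alpha$-H\"older seminorm, and put
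\[
[x,y]:=\max_{i\ne j}\sup_{u<v}\frac{\big|\int_u^vx^i_{u,t}\,dy^j(t)\big|}{(v-u)^{2\alpha}},\qquad\rn x:=\|x\|_\alpha+[x,x]^{1/2}.
\]
If $m=1$, then $[x,y]:=0$. Integration by parts gives $[y,x]\le[x,y]+\|x\|_\alpha\|y\|_\alpha$. Also $\|y\|_\alpha\le|y|$ and $[x,y]\le\|x\|_\alpha|y|$. The diagonal integrals $\int_u^vx^i_{u,t}dx^i=(x^i_{u,v})^2/2$ are controlled by the increments.

We use the basic estimate of rough path theory, see \cite[Chapter 10]{FV} and \cite[Chapters 4 and 7]{FH}. Let $\omega(u,v)$ be continuous, superadditive, zero on the diagonal, and bounded by $L$ on some interval. Suppose that on this interval two absolutely continuous paths have increments bounded by $\omega^\alpha$ and second iterated integrals bounded by $\omega^{2\alpha}$. Suppose that their initial points, increments and second iterated integrals differ by at most $\delta$, $\delta\omega^\alpha$ and $\delta\omega^{2\alpha}$ respectively. Then the integrals of $b$ along them are bounded by $C_L\|b\|_{C^3}$, and they differ by at most $C_L\|b\|_{C^3}\,\delta$.

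\begin{lemma}\label{cells}
Let $T\ge1$ be an integer and let $x\in H^1$ satisfy $\rn x\le LT^\alpha$. For $0\le j<T$ put
\[
t_j:=j/T,\qquad f_j(z):=\int_{t_j}^{t_{j+1}}b(z+x)\cdot dx,\quad z\in\R^m .
\]
Then $f_j$ is bounded and Lipschitz, with constant $C_L\|b\|_{C^3}$. If $y\in H^1$ satisfies $\|y\|_\alpha\le\delta T^\alpha$ and $[x,y]+[y,y]\le\delta T^{2\alpha}$ with $0\le\delta\le L$, then for all $k\in H^1$
\begin{equation}\label{sum}
\Big|J(x+y+k)-\sum_jf_j\big(y(t_j)+k(t_j)\big)\Big|\le C_L\|b\|_{C^3}\,(|k|+\delta T).
\end{equation}
In particular, for all $x,k\in H^1$,
\begin{equation}\label{crude}
|J(x+k)|\le C\|b\|_{C^3}\,(1+\rn x^{2+\kappa}+|k|).
\end{equation}
\end{lemma}

\begin{proof}
The claims on $f_j$ are the basic estimate with $\omega=CT(v-u)$.

Let first $y=0$, and let $v_j$ be the length of $k$ on the $j$th cell, so that $\sum_jv_j\le|k|$. If $0<v_j\le1$, compare $x+k$ with $x+k(t_j)$ on this cell, using $\omega=C(T(v-u)+v_j^{-1}\int_u^v|k'|)$. The integrals of $b$ differ by $O(v_j)$. If $v_j>1$, cut the cell into at most $2v_j$ pieces on which $k$ has length at most $1$. Each piece contributes $O(1)$. This proves \eqref{sum} for $y=0$, and \eqref{crude} follows.

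In general, apply this case to $x+y$. Then compare $x+y+k(t_j)$ with $x+y(t_j)+k(t_j)$ on each cell, at a cost $O(\delta)$.
\end{proof}

Call \emph{noise} a path $Y=RW$, where $R$ is a finite rank contraction of the scalar Cameron--Martin space, applied to each component of a Brownian motion. The following bounds are of a standard kind, see \cite[Chapter 15]{FV}.

\begin{lemma}\label{noise}
Let $Y,Y'$ be noises built on the same Brownian motion or on independent ones. Then $\|Y\|_\alpha$ and $[Y,Y']$ have moments of all orders, bounded independently of the contractions, and $\E[x,Y]\le C\|x\|_\alpha$ for $x\in H^1$. If $Y=(\Pi_{n'}-\Pi_n)W$, then $\E\|Y\|_\alpha+\E[Y,Y']\to0$ as $n\to\infty$, uniformly in $n'\ge n$ and $Y'$. Finally, $Z(\Pi_nW)\to Z(W)$ in probability.
\end{lemma}

\begin{proof}
Decomposing $[u,v]$ into dyadic intervals gives
\[
[x,y]\le C\|x\|_\alpha\|y\|_\alpha+C\sum_{l\ge0}2^{2\alpha l}\max\Big|\int_u^vx^i_{u,t}dy^j\Big|,
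\]
where the maximum is over $i\ne j$ and the dyadic intervals $[u,v]$ of length $2^{-l}$. There is a similar bound for $\|\cdot\|_\alpha$.

For $i\ne j$, the integral of $Y^i$ against $Y'^j$ is a double Wiener integral in two independent Brownian motions. Its kernel is the image of $1_{\{u<s<t<v\}}$ under the tensor product of two contractions. So its $L^r$ norm is at most $C_r(v-u)$. Likewise $Y_{u,v}$ and $\int_u^vx^i_{u,t}dY^j$ have $L^r$ norms at most $C_r(v-u)^{1/2}$ and $C_r\|x\|_\alpha(v-u)^{\alpha+1/2}$. As $\alpha<1/2$, the series converge in $L^r$ for large $r$.

For $Y=(\Pi_{n'}-\Pi_n)W$, each term of the series tends to $0$ uniformly in $n'$ and $Y'$, and dominated convergence applies. So the lifts of $\Pi_nW$ are Cauchy in probability for the $\alpha$-H\"older rough path metric. Convergence of the kernels identifies the limit as the Stratonovich lift of $W$. The rough integral is continuous in this metric, and along that lift it is the Stratonovich integral \cite[Chapter 5]{FH}.
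\end{proof}

\subsection{Growth}

The bound \eqref{crude} is superquadratic, so cancellations are needed. Say that $x\in H^1$ has \emph{size} $R\ge1$, with constant $L$, if
\[
\rn x\le LR\qquad\text{and}\qquad|J(x+k)|\le L(R+|k|)^q\quad\text{for all }k\in H^1 .
\]
Say that $y\in H^1$ is \emph{$M$-tame} for $x$ if $\|y\|_\alpha+[y,y]\le M$ and $[x,y]\le M(1+\|x\|_\alpha)$.

\begin{lemma}\label{tame}
If $x$ has size $R$ with constant $L$, and $y$ is $M$-tame for $x$, then $x+y$ has size $R$ with a constant depending only on $L$, $M$ and $b$.
\end{lemma}

\begin{proof}
Clearly $\rn{x+y}\le CR$. Let $\tilde y$ be the piecewise linear interpolation of $y$ on $\lceil R\rceil$ equal intervals. Then $|\tilde y|\le CR$ and $\max|y-\tilde y|\le CR^{-\alpha}$. Apply \eqref{sum} with $T=\lceil R^{1/\alpha}\rceil$, first to the pair $(y,k)$ with $\delta=C/R$, then to the pair $(0,\tilde y+k)$. This gives
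\[
|J(x+y+k)-J(x+\tilde y+k)|\le C(|k|+R+R^{1/\alpha-\alpha}).
\]
Since $1/\alpha-\alpha<q$ and $|J(x+\tilde y+k)|\le C(R+|k|)^q$, we are done.
\end{proof}

\begin{lemma}\label{cancel}
There is $L$, independent of $n$, such that with probability at least $1/2$ the path $s\Pi_nW$ has size $1+s$ with constant $L$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $a:=\Pi_nW$. With probability at least $3/4$ we have $\rn a\le C$ and $|a|\le C\sqrt n$, and we work on this event. By \eqref{crude}, the required bound on $J(sa+k)$ holds if $s$ is bounded or if $|k|\ge s^{1+\kappa}$. If $n\le s^{2-2\kappa}$, it follows from $|J(sa+k)|\le C|sa+k|$. By Lemma \ref{tame} it is enough to consider $s^2\in\N$, because $(s'-s)a$ is tame for $sa$ when $s\geq1$ and $|s'-s|\le1/s$.

So fix a large $s$ with $n>s^{2-2\kappa}$. We show that, outside an event of probability at most $Cs^{-3}$,
\begin{equation}\label{goal}
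|J(sa+k)|\le Cs^{2-\kappa}\quad\text{whenever }|k|\le s^{1+\kappa}.
\end{equation}
Summing over $s^2\in\N$, $s\ge s_0$, with $s_0$ large, then proves the lemma. Put
\[
\varepsilon:=s^{-5\kappa},\qquad T:=\lceil s^{2+4\kappa}\rceil,\qquad m_1:=\lceil s^{5/4}\rceil,\qquad m_2:=\lceil s^{1+6\kappa}\rceil,
\]
so that $T\varepsilon\le2s^{2-\kappa}$.

\emph{Step 1: the slowly varying part of the drift.} Let $b^\sigma:=\E\,b(\cdot+\sigma\xi)$, with $\xi$ standard Gaussian in $\R^m$, and take $\sigma:=1/\varepsilon$. The field $b^\sigma(\sigma\,\cdot)$ is bounded in $C^3$. Apply \eqref{crude} to it and to the path $(sa+k)/\sigma$. The integral of $b^\sigma$ along $sa+k$ is then at most $C(\sigma+s^{2+\kappa}/\sigma+|k|)\le Cs^{2-\kappa}$. It remains to treat $\tilde b:=b-b^\sigma$.

\emph{Step 2: reduction to a sum.} Let $V$ be the piecewise linear interpolation of $W$ on $m_1$ equal intervals. The path $x:=s\Pi_n(W-V)$ is independent of $V$, and
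\[
sa=x+sV-r,\qquad r:=s(V-\Pi_nV).
\]
By Lemma \ref{noise}, and since $|V|^2$ is chi-square with $mm_1$ degrees of freedom, outside an event of probability $Cs^{-3}$ we have $\rn x\le s^{1+\kappa}\le T^\alpha$ and $|V|\le s^{2/3}$. As $\pi_nr=0$, assumption \eqref{jackson} gives $\int_0^1|r(t)|dt\le Cs^{5/3}/n\le C\varepsilon$. Hence
\[
\sum_j|r(t_j)|\le T\int_0^1|r(t)|\,dt+|r|\le CT\varepsilon .
\]
Given $k$, let $\tilde k$ be the step function equal on $[i/m_2,(i+1)/m_2)$ to the value $k(i/m_2)$ rounded to $\varepsilon\mathbb Z^m$. Then
\[
\sum_j|k(t_j)-\tilde k(t_j)|\le(T/m_2+1)|k|+CT\varepsilon\le CT\varepsilon,
\]
and there are at most $\exp(Cs^{1+6\kappa}\log s)$ possible functions $\tilde k$. Let $f_j$ be the functions of Lemma \ref{cells} for $\tilde b$ and $x$. By \eqref{sum}, the integral of $\tilde b$ along $sa+k$ equals
\begin{equation}\label{S}
\sum_jf_j\big(\tilde k(t_j)+sV(t_j)\big)+O(T\varepsilon).
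\end{equation}

\emph{Step 3: a martingale.} Condition on $x$, with $\rn x\le T^\alpha$, and fix $\tilde k$. Let $\Xi_i$ be the part of the sum in \eqref{S} with $t_j\in[i/m_1,(i+1)/m_1)$, and let $\mathcal F_i$ be generated by $V$ up to time $i/m_1$. Then $\Xi_i$ is $\mathcal F_{i+1}$-measurable and $|\Xi_i|\le CT/m_1$.

Given $\mathcal F_i$, the point $sV(t_j)$ is Gaussian with standard deviation $\sigma_j=\theta_js/\sqrt{m_1}$ in each coordinate, where $\theta_j:=m_1t_j-i$. So the conditional expectation of the $j$th term is a value of the function $f_j$ associated with $\tilde b^{\sigma_j}$. If $\theta_j\ge\varepsilon$, then
\[
\|\tilde b^{\sigma_j}\|_{C^3}=\|b^{\sigma_j}-(b^{\sigma_j})^\sigma\|_{C^3}\le C\sigma/\sigma_j\le C\varepsilon^{-2}s^{-3/8}\le C\varepsilon .
\]
At most $T\varepsilon+m_1$ indices have $\theta_j<\varepsilon$. Therefore $\sum_i|\E(\Xi_i\mid\mathcal F_i)|\le CT\varepsilon$.

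By Azuma's inequality, $|\sum_i\Xi_i|\le CT\varepsilon$ except with probability
\[
2\exp(-cm_1\varepsilon^2)\le2\exp(-cs^{5/4-10\kappa}).
\]
Since $5/4-10\kappa>1+6\kappa$, a union bound over $\tilde k$ proves \eqref{goal}.
\end{proof}

The last step of the next proof follows the use of Gaussian isoperimetry for rough integrals by Cass, Litterer and Lyons \cite{CLL}.

\begin{proposition}\label{subq}
There are gauges $D$ on the spaces $E_n$ such that, for all $A>0$, all $x\in E_n$ and all noises $Y$,
\[
\log\E\,e^{A|Z(x+Y)|}\le C_A(1+\bar D(x))^q .
\]
\end{proposition}

\begin{proof}
Let $\mathcal A\subset E_n$ be the closed set of paths $a$ such that $sa$ has size $1+s$ with constant $L$ for all $s\geq0$. By Lemma \ref{cancel} it has Gaussian measure at least $1/2$. Define
\[
D(x):=\inf\{s+|k|:\ x=sa+k,\ s\ge0,\ a\in\mathcal A,\ k\in E_n\}.
\]
This function is positively homogeneous and $1$-Lipschitz, and it is at most $1$ on $\mathcal A$. By concentration it is a gauge. By construction every $x\in E_n$ has size $1+D(x)$, with a uniform constant.

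Fix $x$ and put $R:=1+\bar D(x)$. By Lemma \ref{noise} there is a constant $M$ such that any noise is $M$-tame for $x$ with probability at least $3/4$. By Markov's inequality, some value $g$ of $G$ is $M$-tame for $x$ and satisfies $D(x+g)\le4R$. Then $x+g$ has size $R$, and $-g$ is tame for $x+g$, with uniform constants. By Lemma \ref{tame}, $x$ has size $R$.

Let $\mathcal T$ be the set of paths which are $M$-tame for $x$. By Lemma \ref{tame} again, $x+y$ has size $R$ for every $y\in\mathcal T$. Hence
\[
|J(x+Y)|\le C\big(R+\operatorname{dist}_{H^1}(Y,\mathcal T)\big)^q .
\]
The distance is a $1$-Lipschitz function of a standard Gaussian vector, with median $0$, so it has a Gaussian tail. Since $q<2$ and $Z-J$ is bounded, the claim follows.
\end{proof}

\subsection{Continuity}

By Proposition \ref{subq} with $x=0$ and by Lemma \ref{noise}, $e^{Z(\Pi_nW)}\to e^{Z(W)}$ in $L^2$, and $e^{|Z(W)|}$ has moments of all orders. For $n'\ge n$ put
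\[
w_n(x):=\E\,e^{Z(x+Y)},\qquad Y:=(\Pi_{n'}-\Pi_n)W,\quad x\in E_n .
\]
As $n'\to\infty$, the moments of $w_n\gamma$ converge to those of $\Pi_nX$, where $X$ solves \eqref{sde}. So we can and do choose $n'=n'(d,n)$ so large that
\begin{equation}\label{reduce}
p^\mu_{d,n}(f)=(1+o(1))\,K^{w_n}_d(\Pi_nf)\quad\text{uniformly in }f\in H .
\end{equation}
By Proposition \ref{subq}, the weight $w_n$ is subquadratic.

\begin{lemma}\label{local}
Let $h=h_n\in E_n$ be either deterministic and bounded in $H^1$, or standard Gaussian and independent of $G$. If $\varepsilon\to0$, then
\[
\sup_{|t|+|t'|\le\varepsilon}\big|\log w_n((1+t)h+t'G)-Z(h)\big|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Take $Y$ independent of $h$ and $G$, and let $y:=th+t'G+Y$. By Lemma \ref{noise}, $\rn h$ is tight and $\|y\|_\alpha+[h,y]+[y,y]\to0$ in probability, uniformly in $t,t'$. By \eqref{sum} with $T=1$,
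\[
\sup_{t,t'}|Z(h+y)-Z(h)|\to0\quad\text{in probability}.
\]
By Lemma \ref{planes}, $\sup_{t,t'}\bar D((1+t)h+t'G)$ has bounded expectation. By Proposition \ref{subq}, the variables $\sup_{t,t'}\E_Ye^{2Z(h+y)}$ are therefore tight, and $Z(h)$ is tight as well. Splitting the expectation in $Y$ according to whether $\sup_{t,t'}|Z(h+y)-Z(h)|$ exceeds a given $\delta>0$, and using the Cauchy--Schwarz inequality, we get $\E_Ye^{Z(h+y)-Z(h)}\to1$ in probability, uniformly in $t,t'$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{s:proof}

Recall that $K_d(0)=c_{d,n}$. Assume first that $n/d\to0$.

(i) Let $h_n\in E_n$ be bounded in $H^1$. Translations preserve $P_d$, so $K^{w_n}_d(h_n)=K^{\tilde w}_d(0)$ with
\[
\tilde w(x):=w_n(x+h_n)\,e^{-\langle h_n,x\rangle-|h_n|^2/2}.
\]
This weight is subquadratic for the gauge $D+|\langle h_n,\cdot\rangle|$. By Lemma \ref{local} it satisfies \eqref{cont} at $0$, and $\log\tilde w(0)=-I(h_n)+o(1)$. Theorem \ref{density} and \eqref{reduce} give
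\begin{equation}\label{unif}
\log\big(p^\mu_{d,n}(h_n)/c_{d,n}\big)-I(h_n)\to0 .
\end{equation}
If $f\in H^1$, take $h_n=\Pi_nf$, which tends to $f$ in $H^1$. If $f\notin H^1$, then $|\Pi_nf|\to\infty$ and Lemma \ref{global}(i) applies.

(ii) Minimizers exist for large $n$, and $h_n:=\Pi_nf_n$ is bounded, by Lemma \ref{global}(i) and comparison with the zero path. By \eqref{unif} and (i), $\limsup I(h_n)\le I(h)$ for every $h\in H^1$. The functional $Z$ is sequentially weakly continuous on $H^1$, because weakly convergent sequences converge uniformly. So every weak limit point of $(h_n)$ minimizes $I=|\cdot|^2/2-Z$. Along the corresponding subsequence the norms converge to the norm of the limit, so the convergence is strong.

(iii) Apply Theorem \ref{density} with $h=\Pi_nW$. With Lemmas \ref{local} and \ref{noise} and \eqref{reduce}, it gives
\[
K_d(\Pi_nW)\,\Lambda^\mu_{d,n}(W)\to e^{Z(W)}\quad\text{in probability}.
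\]
Divide the corresponding limit for $\mu'$ by this one, and use that $\mu$ and $\mu'$ are equivalent to the Wiener measure.

For the converse, pass to a subsequence on which $d\le C\nu$. By Lemma \ref{global}(ii), \eqref{reduce} and $|\Pi_nh|\le|h|$, along this subsequence
\[
\log\big(p^\mu_{d,n}(h)/p^\mu_{d,n}(0)\big)\le(1/2-c)|h|^2+C .
\]
On the other hand $I(h)-I(0)\ge|h|^2/2-C|h|-C$. For large $|h|$ the second bound exceeds the first.\hfill$\Box$

\section{The empirical Christoffel function}

Let $\mu_N$ be the empirical measure of a data base of $N$ independent trajectories of \eqref{sde}.

\begin{proposition}
If $n\to\infty$, $n/d\to0$ and $N\ge10^d$, then
\[
\sup_{f\in H}\big|p^{\mu_N}_{d,n}(f)/p^\mu_{d,n}(f)-1\big|\to0\quad\text{in probability}.
\]
Hence the conclusions (i)--(iii) of Theorem \ref{main} hold in probability for the empirical CFs.
\end{proposition}

\begin{proof}
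Let $\|\cdot\|_r$ be the $L^r$ norm for the Wiener measure. Hypercontractivity gives $\|p\|_r\le(r-1)^{d/2}\|p\|_2$ for $p\in P_{d,n}$ and $r\ge2$. Since $e^{|Z|}$ has all moments, H\"older's inequality gives, for every $\varepsilon>0$,
\[
\|p\|_{L^4(\mu)}\le C_\varepsilon\|p\|_{4+\varepsilon},\qquad\|p\|_2^2\le C_\varepsilon\|p\|_{L^2(\mu)}\|p\|_{2+\varepsilon}.
\]
For small $\varepsilon$ we deduce $\|p\|^4_{L^4(\mu)}\le C\,9.5^d\|p\|^4_{L^2(\mu)}$. In a $\mu$-orthonormal basis, the expected squared Frobenius distance from the empirical moment matrix to the identity is thus at most $C\binom{\nu+d}{d}^29.5^d/N$. This tends to $0$, because $\binom{\nu+d}{d}=e^{o(d)}$. Now use \eqref{cd}.
\end{proof}

\section{Illustration}

In both examples $n\to\infty$ and $n/d\to0$.

\begin{example}
Let $m=1$. The zero path solves $f'=b(f)$ both for $b=\tanh$ and for $b=-\tanh$. Its normalized score tends to $e^{1/2}$ in the first case and to $e^{-1/2}$ in the second. Through the divergence term of \eqref{OM}, the CF recognizes that resting at an unstable equilibrium is more abnormal than resting at a stable one.
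\end{example}

\begin{example}
Let $m=2$ and let $b(x)=(-x_2,x_1)$ on a large disk. Let $h\in H^1$ be a loop in this disk, starting and ending at $0$, with signed area $S$. Let $h^*(t):=h(1-t)$. The two paths have the same image and the same energy, but $I(h^*)-I(h)=2J(h)=4S$. So $p^\mu_{d,n}(h^*)/p^\mu_{d,n}(h)\to e^{4S}$. A loop run against the flow is penalized by an amount which is read off from the moments.
\end{example}

\section{Conclusion}

For diffusions with additive noise, the infinite-dimensional CF of \cite{HL} recovers the two objects which play the role of a density on path space: the Onsager--Machlup action on smooth trajectories, and the likelihood ratio on sample paths. The condition $n=o(d)$ suffices for both, and it is necessary for the first.

We have not treated multiplicative noise or unbounded drifts. For the latter the normalization must change, since by linear invariance $p^\mu_{d,n}(0)=c_{d,n}$ for every linear drift, whatever its divergence. The sample size $10^d$ is only shown to be sufficient, and we do not know whether a subexponential number of trajectories is enough.

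\end{document}
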